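# THE SMOOTHNESS REQUIRED BY PATTERN SEARCH WITHOUT A LATTICE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pattern search in $\mathbf R^n$ when the square basis matrix is replaced by an $n\times p$ matrix $B$, so that the iterates need not lie on a lattice. Steps are still accepted on simple decrease. Let $r_*=(n-1)(p-n-1)$. Suppose that $BZ$ is nonsingular for every integral $p\times n$ matrix $Z$ of rank $n$, that the generating matrices have bounded columns, and that the initial level set is compact. We prove that the iterates have a stationary limit point whenever the objective has $\max(1,r_*)$ continuous derivatives. This number is sharp. If $n\ge2$ and $r_*\ge2$, then for almost every $B$ whose columns positively span $\mathbf R^n$, and every Hölder order between $1$ and $r_*$, we construct an objective of that smoothness on which polling the columns of $B$, without expansion, produces the same nonzero gradient at every iterate.

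**Key words.** pattern search, positive spanning sets, simple decrease, Whitney extension, geometry of numbers

## 1. Introduction

This paper asks how far the convergence theorem of Lewis and Torczon [9] for the problem

$$\underset{x\in\mathbf R^n}{\text{minimize}}\quad f(x)$$

survives when the pattern has no integral structure. Their theorem asserts that a pattern search method has a stationary limit point if $f$ is continuously differentiable and the initial level set is compact. It rests on two properties of the pattern. Positive spanning supplies a direction of descent, and integrality confines the iterates to a lattice and so forces the step length to be reduced.

For a basis together with its negatives, the second property comes free. Once general positive bases are admitted, as they are in [9], it becomes a real restriction, since almost no set of more than $n$ vectors generates a lattice.

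We show that smoothness can take the place of the lattice, and we determine how much is needed. Let $n\ge2$ and let $r\ge1$ be an integer. For almost every positive spanning set of $p$ directions, the method that polls these directions without expanding the step satisfies the theorem of [9] for all $C^r$ objectives if and only if

$$r\ \ge\ (n-1)(p-n-1).$$

Thus $n+1$ generic directions need only the single derivative assumed in [9], while $n+2$ directions need $n-1$ derivatives and $2n$ directions need $(n-1)^2$. The sufficiency half requires only a general position condition, with no assumption on rates of Diophantine approximation.

Audet [1] showed by example that rationality of the mesh update factor cannot simply be deleted from the theory. The established ways to dispense with a lattice change the algorithm: one demands sufficient decrease [8], or excludes trial points close to earlier ones [2]. These devices force the step length to zero. Our argument cannot proceed that way, because in our setting the step length may stay constant forever, even for a $C^\infty$ objective (§5).

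The closest mathematical antecedents concern orbits on the circle generated by several rotations. Katznelson [7] constructed such orbits with nowhere dense closure. Feng and Xiong [4] bounded their lower box dimension from below by $1/2$ for two rotations, and by $1/(q+1)$ when the rotations have rational rank $q$. Yu [13] improved this for algebraic rotations, and Hochman [5] showed that $1/2$ is sharp. Our Proposition 3.6 is an anisotropic inequality of this kind in any dimension. For $n=1$ it gives the exponent $1/q$. Our counterexample builds long paths from shorter ones, in the spirit of [5, 7], and then applies Whitney's extension theorem, as in his example concerning critical values [11].

**Notation.** We write $g=\nabla f$ and $L(x_0)=\{x:f(x)\le f(x_0)\}$. Norms are Euclidean unless marked otherwise, and $e_1,e_2,\dots$ are the coordinate vectors of the space at hand. For nonintegral $s$, the class $C^s$ consists of the functions whose derivatives of order $\lfloor s\rfloor$ are locally Hölder continuous with exponent $s-\lfloor s\rfloor$. The positive constants $c$ and $C$ may change from line to line.

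## 2. Pattern search methods

Let the *basis matrix* be $B=[b_1\cdots b_p]\in\mathbf R^{n\times p}$, where $p\ge n$, and put

$$q=p-n,\qquad r_*=(n-1)(q-1).$$

We say that $B$ is in *general position* if $BZ$ is nonsingular for every $Z\in\mathbf Z^{p\times n}$ of rank $n$. For $p=n$ this is the nonsingularity required in [9]. Almost every $B$ is in general position, since each $\det(BZ)$ is a nonzero polynomial in $B$. Such a $B$ is injective on $\mathbf Z^p$ and on every rational subspace of dimension at most $n$. It maps every rational subspace of dimension at least $n$ onto $\mathbf R^n$.

The *generating matrices* $C_k=[\Gamma_k\ \ L_k\ \ 0]$ are integral and have $p$ rows. We assume throughout that their columns are bounded uniformly in $k$, and that the columns of $B\Gamma_k$ positively span $\mathbf R^n$. The rest of the method is as in [9].

**Algorithm 1.** Fix a rational $\tau>1$, a negative integral power $\theta$ of $\tau$, and a finite set $\Lambda$ of nonnegative integral powers of $\tau$. Given $x_0$ and $\Delta_0>0$, repeat for $k=0,1,\dots$:

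1. Choose a column $s_k$ of $\Delta_kBC_k$. It must satisfy $f(x_k+s_k)<f(x_k)$ if some column of $\Delta_kB\Gamma_k$ does.
2. If $f(x_k+s_k)<f(x_k)$, the iteration is *successful*. Set $x_{k+1}=x_k+s_k$ and $\Delta_{k+1}=\lambda_k\Delta_k$ with $\lambda_k\in\Lambda$.
3. Otherwise set $x_{k+1}=x_k$ and $\Delta_{k+1}=\theta\Delta_k$.

### 2.1. Examples

The *plain poll* on $B$ is the case $C_k=[I\ \ 0]$, $\Gamma_k=I$, $\Lambda=\{1\}$, $\Delta_0=1$. Its trial directions are the columns of $B$. It may take the best trial point, as in Fig. 6 of [9], or the first improving one in any order.

A method that switches among finitely many minimal positive bases is another instance. One lists all their vectors as the columns of $B$ and lets $\Gamma_k$ select one basis.

## 3. Convergence analysis

Our results are the following.

**THEOREM 3.1.** *Let $B$ be in general position and let $r=\max(1,r_*)$. Suppose that $L(x_0)$ is compact and that $f$ is $C^r$ on a neighborhood of it. Then the iterates of Algorithm 1 satisfy*

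$$\liminf_{k\to\infty}\|g(x_k)\|=0.$$

**THEOREM 3.2.** *Let $n\ge2$ and $r_*\ge2$. For almost every $B\in\mathbf R^{n\times p}$ whose columns positively span $\mathbf R^n$, and every nonintegral $s$ with $1<s<r_*$, there are a function $f\in C^s(\mathbf R^n)$ with compact level sets and a point $x_0$ with the following property. At every iteration of the plain poll exactly one trial point gives decrease, and*

$$\Delta_k=1,\qquad g(x_k)=e_n\qquad\text{for all }k.$$

Taking $r_*-1<s<r_*$ gives the equivalence stated in the introduction. Theorem 3.2 is proved in §4. The proof of Theorem 3.1 has four steps.

1. If the conclusion fails, the iterates form an infinite walk whose limit points lie on a regular level set of $f$.
2. By recurrence, this level set contains a walk whose short differences nearly satisfy one fixed polynomial equation.
3. That walk can therefore be covered by few parallel, very thin boxes.
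4. A determinant estimate shows that no walk has such a covering.

In the rest of this section $B$ is in general position.

### 3.1. Reduction to a walk

A *walk* is a bounded infinite sequence $y_i=y_0+Bm_i$, where the $m_i\in\mathbf Z^p$ are distinct and the *increments* $m_{i+1}-m_i$ are bounded. Its points are distinct, and its steps $y_{i+1}-y_i$ belong to a finite set.

**PROPOSITION 3.3.** *Under the hypotheses of Theorem 3.1, suppose that $\liminf\|g(x_k)\|>0$. Then, after multiplying $B$ by a positive scalar, the distinct iterates form a walk. On its set $\Omega$ of limit points, $f$ is constant and $g$ does not vanish.*

*Proof.* Only finitely many positive spanning sets occur as the columns of $B\Gamma_k$. Hence some column $d$ satisfies $g(x_k)^Td\le-c\|g(x_k)\|$, with $c$ independent of $k$. By uniform continuity of $g$ near $L(x_0)$, every late iteration with $\Delta_k$ below a fixed threshold is successful. So $\Delta_k$ is bounded away from zero, as in [9, Corollary 3.16], and infinitely many iterations are successful.

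At successful iterations $\Delta_k$ is also bounded above, because both ends of the step lie in $L(x_0)$. These $\Delta_k$ therefore take finitely many values, all rational multiples of $\Delta_0$. Clearing denominators gives a walk. The last assertion follows because $f(x_k)$ converges and $g$ is continuous. □

### 3.2. A polynomial relation among differences

The level set containing $\Omega$ may be curved. We show that a single Taylor polynomial nevertheless serves at all points of a suitable walk in $\Omega$.

**PROPOSITION 3.4.** *In the situation of Proposition 3.3, there are a walk $(y_i)$ contained in $\Omega$ and a polynomial $P$ with $\nabla P(0)\ne0$ such that*

$$\sup\{|P(y_i-y_l)|:\|y_i-y_l\|\le\delta\}=o(\delta^r)\qquad(\delta\to0).\tag{1}$$

*Proof.* Let $F$ be the finite set of steps of the walk of iterates. Consider the two-sided sequences $z=(z_i)_{i\in\mathbf Z}$ of distinct points of $\Omega$ with steps in $F$. For fixed $i$ and $l$, the difference $z_i-z_l$ has finitely many possible values, so distinctness persists under pointwise limits. These sequences thus form a compact space. It is nonempty, since a diagonal argument extracts a limit from the shifts of the walk of iterates.

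The shift $\sigma$ is a homeomorphism of this space. Choose a minimal nonempty closed invariant subset $X$. Every orbit in $X$ is dense. By compactness, every orbit visits each nonempty open subset of $X$ with bounded gaps.

For $U\subset X$ put $A(U)=\{z_0:z\in U\}$. For $h\in C^r(\mathbf R^n)$ let $T_xh$ be the Taylor polynomial of degree $r$ of $u\mapsto h(x+u)$ at $0$. Define the finite-dimensional vector space

$$I(z)=\{T_{z_0}h:\ h\in C^r(\mathbf R^n),\ h=0\text{ on }A(U)\text{ for some open }U\ni z\}.$$

The step $z_1-z_0$ is locally constant on $X$. Translating $h$ by this step, or by its negative, shows that $I(\sigma z)=I(z)$.

Now let $z,\tilde z\in X$, and let $h$ vanish on $A(U)$ for an open $U\ni z$. Choose shifts of $\tilde z$ that lie in $U$ and converge to $z$. The Taylor polynomials of $h$ at their zeroth terms belong to $I(\tilde z)$ and converge to $T_{z_0}h$. Hence $I(z)\subset I(\tilde z)$. It follows that $I(z)$ is a space $I$ independent of $z$.

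Fix $z\in X$, and let $f_*$ be the value of $f$ on $\Omega$. Multiplying $f-f_*$ by a cutoff function shows that $P=T_{z_0}(f-f_*)$ belongs to $I$. Moreover $\nabla P(0)=g(z_0)\ne0$.

Choose functions $h_1,\dots,h_N$ that vanish on $A(U)$ for a common open $U\ni z$, and whose Taylor polynomials at $z_0$ form a basis of $I$. For every $x\in A(U)$ the polynomials $T_xh_j$ lie in $I$, and they depend continuously on $x$. After shrinking $U$, we therefore have

$$P=\sum_jc_j(x)\,T_xh_j\qquad(x\in A(U))$$

with uniformly bounded coefficients. If also $y\in A(U)$, then $h_j(y)=0$, and Taylor's theorem gives $P(y-x)=o(\|y-x\|^r)$ uniformly.

The points $z_i$ with $i\ge0$ and $\sigma^iz\in U$ form the required walk, because these indices have bounded gaps. □

### 3.3. Confinement to slabs

The next argument is in the spirit of Yomdin's use of semialgebraic sets to bound near-critical values [12]. We use two standard facts [3, Chapters 3, 6, 7].

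- A semialgebraic surjection has a semialgebraic section.
- Given a semialgebraic family of maps from subsets of $\mathbf R$ to $\mathbf R^m$, each domain splits into a bounded number of points and open intervals, on each of which the components of the map are $C^1$ and monotone. The bound is uniform over the family.

**LEMMA 3.5.** *Let $P$ be a polynomial with $w=\nabla P(0)\ne0$. There is a constant $C$ with the following property. If $\eta>0$, $S\subset\mathbf R^n$ is compact, and $|P(x-y)|\le\eta$ for all $x,y\in S$, then $w^TS$ is covered by at most $C$ intervals of length $\eta$.*

*Proof.* Assume $S$ is nonempty. The translates $P_x=P(\cdot-x)$ lie in a space of some finite dimension $N$. Among the $P_x$ with $x\in S$, choose a basis of their span that has maximal volume. By Cramer's rule we obtain $x_1,\dots,x_N\in S$, with repetitions allowed, such that $S$ is contained in

$$Y=\Big\{y:\ P_y=\sum_jc_jP_{x_j}\text{ for some }c\in[-1,1]^N,\quad |P_{x_j}(y)|\le\eta\text{ for all }j\Big\}.$$

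These sets form a semialgebraic family with parameters $x_1,\dots,x_N,\eta$. Choose $\gamma:w^TY\to Y$ with $w^T\gamma(t)=t$, semialgebraically in $t$ and the parameters. Split $w^TY$ into a bounded number of points and intervals on which $\gamma$ is $C^1$ and each $a_j=P_{x_j}\circ\gamma$ is monotone.

At $y=\gamma(t)$ we have $w=\nabla P_y(y)=\sum_jc_j\nabla P_{x_j}(y)$. Thus on each interval

$$1=w^T\gamma'(t)\le\sum_j|a_j'(t)|.$$

Since $|a_j|\le\eta$, integration shows that each interval has length at most $2N\eta$. □

### 3.4. The algebraic nature of a walk

The following inequality replaces the lattice argument of [9, §3.3]. A *body* is a compact convex set with nonempty interior that is symmetric about $0$.

**PROPOSITION 3.6.** *For every walk there are $c,\delta_0>0$ with the following property. Let $K$ be a body contained in the ball of radius $\delta_0$. Suppose that the points of the walk are partitioned into $M$ classes, and that all differences within a class lie in $K$. Then*

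$$M^{q}\operatorname{vol}(K)\ge c.\tag{2}$$

*Proof.* All constants below are independent of $K$ and of the partition.

*The space of returns.* The span of $\{m_i-m_l:\|y_i-y_l\|\le\delta\}$ shrinks as $\delta$ decreases. It therefore equals a fixed rational subspace $W$ for all $\delta\le\delta_0$, for some $\delta_0>0$. Since the walk is bounded, $W$ contains nonzero integral vectors with arbitrarily small images under $B$. Hence $B$ is not injective on $W$. General position gives $d=\dim W>n$ and $BW=\mathbf R^n$.

Fix a linear map $J:\mathbf R^p\to\mathbf R^{d-n}$ such that $(B,J)$ is injective on $W$. It maps $W\cap\mathbf Z^p$ onto a lattice in $\mathbf R^d$. Thus

$$\left|\det\begin{bmatrix}Bu_1&\cdots&Bu_d\\ Ju_1&\cdots&Ju_d\end{bmatrix}\right|\ge c\tag{3}$$

for all independent integral vectors $u_1,\dots,u_d\in W$.

Call $m_i-m_l$ a *return* if $y_i$ and $y_l$ are in the same class. All returns lie in $W$, and we may assume that they span it. Indeed, choose $d$ pairs $(i,l)$ with $y_i-y_l\in K/p$ whose differences $m_i-m_l$ span $W$. Make each connected component of the graph of these pairs a new class. This preserves the hypothesis and adds at most $p$ classes, which affects only the constant in (2).

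*A flag of subspaces.* A *segment* is a finite set of consecutive indices. Its *weight* is the number of classes it meets. Its *displacement* is $m_l-m_i$, where $i$ and $l$ are its first and last indices. Its returns are those formed from two of its indices.

Put $W_0=\{0\}$ and $V_0=1$. For $j=1,\dots,d$, consider the segments that have a return outside $W_{j-1}$. Let $V_j$ be their least weight, and let $S_j$ be a shortest one of that weight. The displacement $v_j$ of $S_j$ is then a return outside $W_{j-1}$, while the returns of its proper subsegments lie in $W_{j-1}$. Put $W_j=W_{j-1}+\mathbf Rv_j$. We have $V_0\le V_1\le\dots\le V_d\le M$, and every segment of weight less than $V_j$ has all its returns in $W_{j-1}$.

*Splitting a segment.* Let $S$ have weight at most $R$, and let $V$ be an integer with $1\le V\le R$. We claim that the displacement of $S$ is a signed sum of at most $9R/V$ terms, each of which is an increment, a return of $S$, or the displacement of a subsegment of weight less than $V$.

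Cut $S$ into consecutive blocks, ending each block as soon as its weight reaches $V$. The last block may have smaller weight. Join two blocks if they are consecutive or meet a common class, and take a shortest path from the first block to the last. Alternate blocks of this path meet disjoint sets of classes. The path therefore has at most $2R/V+1\le3R/V$ blocks.

Passing from one block of the path to the next uses one increment or one return. Moving within a block uses at most one increment and one subsegment of weight less than $V$, since deleting the last index of a block leaves weight less than $V$. This proves the claim.

*Short representatives.* Suppose that a segment has weight at most $R$, where $R\ge V_j$, and that all its returns lie in $W_j$. We show by induction on $j$ that its displacement can be written as

$$u+t_1+\dots+t_j,\qquad u\in\mathbf Z^p,\quad\|u\|\le CR,\quad t_i\in W_i,\quad Bt_i\in C\frac R{V_i}K.\tag{4}$$

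If $j=0$, no class is repeated, so the segment has at most $R$ indices and (4) is clear. If $j>0$, split the segment with $V=V_j$. Put the increments into $u$ and the returns into $t_j$. To each remaining subsegment apply the induction hypothesis with $j-1$ and the weight bound $V_j$. Summing the at most $9R/V_j$ contributions gives (4).

Apply (4), with index $j-1$ and $R=V_j$, to $S_j$ without its last index. Absorbing the last increment into $u$, we obtain an integral vector $u_j\in v_j+W_{j-1}$ such that

$$\|u_j\|\le CV_j,\qquad \frac{Bu_j}{V_j}=\sum_{i\le j}\frac{s_{ij}}{V_i},\qquad s_{ij}\in CK\cap BW_i.\tag{5}$$

Here $s_{jj}=Bv_j$. The vectors $u_1,\dots,u_d$ are independent.

*The determinant.* Take any $n$ of the vectors $Bu_j/V_j$ and expand their determinant using (5). Consider a term whose first subscripts, in increasing order, are $i_1\le\dots\le i_n$. The spaces $BW_i$ are nested and $\dim BW_i\le i$, so the term vanishes unless $i_t\ge t$ for every $t$. Also, $n$ vectors of $CK$ have determinant $O(\operatorname{vol}K)$. The determinant of the chosen vectors is therefore at most $C\operatorname{vol}(K)/(V_1\cdots V_n)$ in absolute value.

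The vectors $Ju_j/V_j$ are bounded. Laplace expansion of (3) along its first $n$ rows now gives

$$c\le C\,V_1\cdots V_d\,\frac{\operatorname{vol}(K)}{V_1\cdots V_n}\le CM^{d-n}\operatorname{vol}(K)\le CM^q\operatorname{vol}(K).\qquad\square$$

### 3.5. The proof of Theorem 3.1

Suppose the conclusion fails. Take the walk and the polynomial of Proposition 3.4, and put $w=\nabla P(0)$. Let $\eta(\delta)=o(\delta^r)$ be a positive upper bound for the supremum in (1).

The set $\Omega$ is a compact subset of a $C^1$ hypersurface, so it meets $O(\delta^{1-n})$ cells of a grid of cubes of diameter $\delta$. Apply Lemma 3.5 to the closure of the part of the walk in each cell. This partitions the walk into $M=O(\delta^{1-n})$ classes whose differences lie in

$$K=\{u:\|u\|\le\delta,\ |w^Tu|\le\eta(\delta)\}.$$

For small $\delta$, Proposition 3.6 gives

$$c\le C\,\delta^{-(n-1)q}\,\delta^{n-1}\,\eta(\delta)=C\,\delta^{-r_*}\eta(\delta).$$

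The right side tends to zero because $r\ge r_*$. This is a contradiction. □

## 4. Construction of the counterexample

Put $\nu=n-1$, and write points of $\mathbf R^n$ as $x=(x',x_n)$ with $x'\in\mathbf R^\nu$. We shall build a walk inside a set on which $|x_n-y_n|\le C\|x-y\|^s$. For a small rational $\gamma\in(0,1)$ let

$$\alpha=\frac{1+2\gamma}{\nu},\qquad\varepsilon=\frac{\gamma^2}{10\nu},\qquad\beta=q-\nu\alpha-\varepsilon.$$

Since $\beta/\alpha\to r_*$ as $\gamma\to0$, we can fix $\gamma$ with $\beta/\alpha>s$. There are only countably many choices of $\gamma$, so the null set of excluded matrices can be taken independent of $s$.

### 4.1. Integer points in thin boxes

Define

$$K(T)=\{y\in\mathbf R^p:\ \|y\|_\infty\le T,\ \ \|(By)'\|_\infty\le T^{-\alpha},\ \ |(By)_n|\le T^{-\beta}\}.$$

We use Khinchin's flatness theorem (see [6]). If a translate of a body $K\subset\mathbf R^p$ misses $\mathbf Z^p$, then some nonzero $z\in\mathbf Z^p$ satisfies $\max_{y\in K}z^Ty\le C_p$, where $C_p$ depends only on $p$.

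**LEMMA 4.1.** *For almost every $B$, the following hold for all sufficiently large $T$ of the form $\exp((1+\gamma)^i)$, $i\in\mathbf N$.*

(a) *Every translate of $K(T)$ meets $\mathbf Z^p$.*

(b) *Every translate of $3K(T)$ contains at most $T^{2\varepsilon}/(2n)$ points of $\mathbf Z^p$.*

*Proof.* Write $B=G[I\ \ X]$ with $G$ nonsingular. By Fubini's theorem we may fix $G$ and take $X$ uniformly distributed in a unit cube of $\mathbf R^{n\times q}$. For nonzero integral $m$ and $z$, the vectors $Xm$ and $X^Tz$ are uniformly distributed modulo $1$. By the Borel–Cantelli lemma, it suffices to show that each assertion fails with probability $O(T^{-\varepsilon})$.

If (a) fails, take $z=(z_1,z_2)\in\mathbf Z^n\times\mathbf Z^q$ from the flatness theorem. Testing with $y=(-Xt,t)$, where $\|t\|\le cT$, gives $\|z_2-X^Tz_1\|\le C/T$. In particular $z_1\ne0$ for large $T$. Testing with $y=(G^{-1}x,0)$ shows that the first $\nu$ coordinates of $G^{-T}z_1$ are $O(T^\alpha)$ and the last is $O(T^\beta)$. There are $O(T^{q-\varepsilon})$ such vectors $z_1$. For each one, a suitable $z_2$ exists with probability $O(T^{-q})$.

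For (b) it suffices to count the integral points $(m_1,m_2)$ of $6K(T)$. For such a point, $m_1+Xm_2$ lies in a set independent of $X$ whose volume is $O(T^{\varepsilon-q})$ and whose diameter tends to zero. Thus $m_2$ determines $m_1$ for large $T$. There are $O(T^q)$ choices of $m_2$, so the expected count is $O(T^\varepsilon)$. Markov's inequality finishes the proof. □

Fix a matrix $B$ in general position that satisfies Lemma 4.1 and whose columns positively span $\mathbf R^n$. Positive spanning provides $\mu\in\mathbf R^p$ with strictly positive coordinates and $B\mu=0$. Let $E$ be a right inverse of $B$.

### 4.2. Ladders

We need to express many long vectors as sums of short ones, using few distinct short vectors and keeping the partial sums apart. The following graph organizes this.

For integers $Q\ge1$ and $R\ge2$, the *ladder* is the union of $Q$ directed loops in the grid $\mathbf Z^2$. Loop $i$ runs along grid lines through

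$$(0,0),\ (i,0),\ (i,R),\ (Q+1,R),\ (Q+1,-1),\ (0,-1),\ (0,0).$$

The part from $(i,0)$ to $(i,R)$ is *rung* $i$. Every loop has length $\ell=2Q+2R+4$. Each vertex $v$ has the same position $t(v)\in\{0,\dots,\ell-1\}$ on all loops that contain it.

Suppose we are given $N>0$, vectors $u_1,\dots,u_Q\in\mathbf Z^p$, and a map $\phi$ from the vertices to $\mathbf R^n$ with $\phi(0,0)=0$. Put $d_i=u_i-\ell N\mu$ and define

$$a(v)=E\phi(v)+\begin{cases}t(v)N\mu,&v=(i,0),\ 0\le i\le Q,\\ (t(v)-\ell)N\mu-(1-l/R)\,d_i,&v=(i,l),\ 1\le i\le Q,\ 1\le l\le R,\\ (t(v)-\ell)N\mu,&\text{otherwise.}\end{cases}$$

To the edge from $v$ to $\tilde v$ assign the *chord* from $a(v)$ to $a(\tilde v)$. There is one exception on each loop: the chord of the edge from $(i,0)$ to $(i,1)$ ends at $a(i,1)+u_i$. In all cases the chord has difference vector

$$N\mu+E\big(\phi(\tilde v)-\phi(v)\big)+\begin{cases}d_i/R&\text{on rung }i,\\0&\text{elsewhere.}\end{cases}\tag{6}$$

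If the chords of loop $i$ that follow the exceptional one are translated by $u_i$, then the chords of the loop join into a path from $0$ to $u_i$.

Finally, $Bd_i=Bu_i$. Hence $B$ maps the end of a chord at $v$ to $\phi(v)+\kappa Bu_i$, for some $i$ and some $|\kappa|\le1$.

### 4.3. A hierarchy of steps

Let $j_0$ be a large integer. For $j\ge1$ put

$$T_j=\exp\big((1+\gamma)^{j+j_0}\big),\quad K_j=K(T_j),\quad\delta_j=T_j^{-\alpha},\quad\eta_j=T_j^{-\beta},$$

$$Q_j=\lceil T_j^{2\varepsilon}\rceil,\qquad R_j=\lceil4T_j^\gamma\rceil.$$

Put also $R_0=\lceil4T_1\rceil$ and $\bar b=\sum_l\|b_l\|$. Fix $N_0$, independently of $j_0$, so that

$$N_0\min_l\mu_l\ge2+(3\bar b+3)\|E\|,$$

and define $N_{j+1}=(2Q_{j+1}+2R_j+4)N_j$ for $j\ge0$.

For $j\ge1$ let $H_j$ consist of the $2n$ vectors $\pm10\delta_je_1$ and $\pm10\delta_j(Q_{j+1}+3)e_m$, $1\le m\le\nu$. The *steps of level $j$* are the elements of

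$$U_j=\mathbf Z^p\cap(N_j\mu+EH_j+3K_j).$$

By Lemma 4.1, $1\le|U_j|\le Q_j$.

Let $\rho_j=C_n\delta_jQ_{j+1}R_j^{1/\nu}$, where $C_n$ is a sufficiently large constant depending only on $n$. Up to a constant factor, $\rho_{j+1}/\delta_j$ is $T_j$ raised to the power

$$-\alpha\gamma+2\varepsilon(1+\gamma)^2+\frac{\gamma(1+\gamma)}\nu\ \le\ -\frac{\gamma^2}\nu+8\varepsilon\ <\ 0.$$

For large $j_0$ we therefore have, for all $j\ge1$ and $u\in U_j$,

$$\delta_{j+1}\le\rho_{j+1}\le\delta_j/2,\qquad\eta_{j+1}\le\eta_j/3,\tag{7}$$

$$\|u-N_j\mu\|_\infty\le4T_j,\qquad\|(Bu)'\|_\infty\le\rho_j,\qquad|(Bu)_n|\le3\eta_j.\tag{8}$$

Moreover $\rho_1$ and $\eta_1$ tend to zero as $j_0\to\infty$.

For $j\ge0$, the *ladder of level $j$* has $Q=Q_{j+1}$, $R=R_j$ and $N=N_j$. Its vectors $u_1,\dots,u_Q$ list $U_{j+1}$, with repetitions if necessary.

**PROPOSITION 4.2.** *For each $j\ge1$ there are a finite set $D_j\subset\mathbf Z^p$ containing $0$ and a vector $w_j\notin D_j$ with $-w_j\in U_j$, such that the following hold.*

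(a) *Every $u\in U_{j+1}$ can be reached from $0$ by steps in $U_j$, through points of $D_j\cup(u+D_j)$.*

(b) *Any two distinct $z,\tilde z\in D_j\cup\{w_j\}$ satisfy*

$$\|(Bz)'\|_\infty\le\rho_j,\qquad|(Bz)_n|\le2\eta_j,\qquad\|(Bz-B\tilde z)'\|_\infty\ge6\delta_j.$$

*Proof.* By sweeping a cube row by row, choose a nearest-neighbor path $\psi(-1),\psi(0)=0,\dots,\psi(R_j)$ of distinct points of $\mathbf Z^\nu\times\{0\}$ with diameter $O(R_j^{1/\nu})$. On the ladder of level $j$ use

$$\phi(i,l)=10\delta_j\big(ie_1+(Q_{j+1}+3)\psi(l)\big).$$

This map is injective for $-1\le i\le Q_{j+1}+1$ and $-1\le l\le R_j$. Its differences along edges lie in $H_j$.

For each vertex $v$, Lemma 4.1(a) gives an integral point $z(v)\in a(v)+K_j$. We take $z(0,0)=0$ and let $D_j$ be the set of these points. Choose also an integral point

$$w_j\in-N_j\mu+E\phi(-1,0)+K_j.$$

Then $-w_j\in U_j$. Note that $(-1,0)$ is not a vertex of the ladder.

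By (7) and (8), $d_i/R_j\in K_j$. Replacing $a$ by $z$ at both ends of a chord changes (6) by an element of $2K_j$, and so produces an element of $U_j$. This proves (a).

Again by (7) and (8), $Bz(v)$ differs from $\phi(v)$ by at most $2\delta_j$ in each of the first $\nu$ coordinates and by at most $2\eta_j$ in the last. The same holds for $Bw_j$ and $\phi(-1,0)$. Distinct values of $\phi$ are at least $10\delta_j$ apart in the maximum norm. This proves (b) and shows that $w_j\notin D_j$. □

It remains to express the steps of level 1 through the columns of $B$. A path in $\mathbf Z^p$ is *monotone* if each increment is one of $e_1,\dots,e_p$. The sum of the coordinates then increases by one at each step.

**PROPOSITION 4.3.** *There is $c_0>0$, independent of $j_0$, such that the following holds for large $j_0$. There is a finite set $D_0\subset\mathbf Z^p$ whose images under $B$ are at least $c_0$ apart. For each $u\in U_1$ there is a monotone path from $0$ to $u$, each nonfinal point $z$ of which has a digit $z_0\in D_0$ with $z\in\{z_0,u+z_0\}$. For each such point and each $l$, one of the following holds:*

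1. *$z+e_l$ is the next point of the path;*
2. *$z_0+e_l\in D_0$;*
3. *$\operatorname{dist}(B(z_0+e_l),BD_0)\ge c_0$.*

*Proof.* On the ladder of level 0 use $\phi(i,l)=(3\bar b+3)(ie_1+le_2)$. We have $\|d_i/R_0\|_\infty\le1$. By the choice of $N_0$, all coordinates of (6) are at least $1$, and they are bounded independently of $j_0$.

Round the coordinates down along each chord, treating simultaneous jumps one at a time. This gives a monotone path within distance $1$ of the chord in the maximum norm. Call its points, except the last, the *digits* of that edge, and let $D_0$ be the set of all digits. Joining these paths along loop $i$, with the translation by $u_i$ described in §4.2, gives a monotone path $\pi_i$ from $0$ to $u_i$.

Take $j_0$ so large that $\|Bu_i\|\le1$ for all $i$. The image under $B$ of a digit then lies within $\bar b+1$ of the image of its edge under $\phi$. Let $z_0$ and $\tilde z_0$ be digits, let $t\in\{0,e_1,\dots,e_p\}$, and suppose that $\|B(z_0+t-\tilde z_0)\|<1$. The images of the two edges are less than $3\bar b+3$ apart, so the edges share a vertex. There are two cases, with a constant $C_0$ independent of $j_0$.

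- The two chords share an endpoint, and $\|z_0+t-\tilde z_0\|\le C_0$.
- The edges are the two distinct edges at a vertex $(i,1)$. These occur only in loop $i$. The corresponding points $z,\tilde z$ of $\pi_i$ are distinct, and $z+t-\tilde z=z_0+t-\tilde z_0\pm u_i$ has norm at most $C_0$.

Let $2c_0$ be the minimum of $1$ and the numbers $\|Bm\|$ with $m\in\mathbf Z^p$ and $0<\|m\|\le C_0$. It is positive because $B$ is injective on $\mathbf Z^p$. Increase $j_0$ so that $\|Bu_i\|\le c_0$ for all $i$.

If $\|B(z_0+t-\tilde z_0)\|<c_0$, it follows that $z_0+t=\tilde z_0$ in the first case and $z+t=\tilde z$ in the second. For $t=0$ this proves the separation of $BD_0$. For $t=e_l$ it proves the three alternatives, since in the second case the coordinate sums show that $\tilde z$ immediately follows $z$. □

### 4.4. The walk

Fix $j_0$ so large that the preceding statements hold and

$$\sum_{j\ge1}\max\{\|Bz\|:z\in D_j\cup\{w_j\}\}\le c_0/4.\tag{9}$$

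Define the compact set

$$A=\Big\{\sum_{j\ge0}Bz_j:\ z_0\in D_0,\ \ z_j\in D_j\cup\{w_j\}\text{ for }j\ge1\Big\}.$$

Let $A_0$ be the compact subset obtained by requiring $z_j\in D_j$ for every $j$.

Consider two sequences $(z_j)$ that first differ at index $j$, and let $x,y$ be their sums. If $j=0$, then $\|x-y\|\ge c_0/2$. If $j\ge1$, Proposition 4.2(b) and (7) give

$$\|x-y\|\ge6\delta_j-2\sum_{i>j}\rho_i\ge4\delta_j,\qquad|x_n-y_n|\le4\sum_{i\ge j}\eta_i\le6\,\delta_j^{\beta/\alpha}.$$

Thus each point of $A$ has a unique representation, and

$$|x_n-y_n|\le C\|x-y\|^s\qquad(x,y\in A).\tag{10}$$

**PROPOSITION 4.4.** *There is a walk $(y_k)$ in $A\setminus A_0$ whose steps are columns of $B$ and whose limit points lie in $A_0$. Each point $y_k+b_l$ other than $y_{k+1}$ is off the walk, and either belongs to $A\setminus A_0$ or has distance at least $c_0/2$ from $A$.*

*Proof.* By Proposition 4.2(a) and induction, every $u\in U_j$ can be reached from $0$ by steps in $U_1$, through points of $\{0,u\}+D_{j-1}+\dots+D_1$.

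Start at $\sum_{i\ge1}Bw_i$. In stage $j=1,2,\dots$, pass from $\sum_{i\ge j}Bw_i$ to $\sum_{i>j}Bw_i$ as follows. Decompose $-w_j$ into steps in $U_1$, replace each by its monotone path from Proposition 4.3, and apply $B$.

A point of stage $j$ has a representation in which $z_i\in D_i$ for $i<j$, $z_j\in\{w_j,0\}$, and $z_i=w_i$ for $i>j$. By uniqueness it lies in $A\setminus A_0$. Its distance from $A_0$ is at most $\sum_{i\ge j}\|Bw_i\|$, which tends to zero. Hence all limit points lie in $A_0$.

The whole sequence is a translate of the image of a monotone path, and $B$ is injective on $\mathbf Z^p$. So its points are distinct, and $y_k+b_l=y_m$ forces $m=k+1$.

If $y_k+b_l\ne y_{k+1}$, then alternative 2 or 3 of Proposition 4.3 applies. Under alternative 2 only $z_0$ changes, and the point lies in $A\setminus A_0$. Under alternative 3, inequality (9) gives the distance bound. □

### 4.5. The proof of Theorem 3.2

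We use Whitney's extension theorem in the following form [10, Chapter VI]. Let $A$ be compact and $s>1$ nonintegral. Let $P_x$, $x\in A$, be polynomials of degree at most $\lfloor s\rfloor$ with bounded coefficients. Suppose that for $0\le m\le\lfloor s\rfloor$ the derivatives of order $m$ of $P_x-P_y$ at $x$ are $O(\|x-y\|^{s-m})$, uniformly in $x,y\in A$. Then there is a bounded $h\in C^s(\mathbf R^n)$ whose Taylor polynomial at each $x\in A$ is $P_x$.

Take $P_x(v)=v_n-x_n$. The differences $P_x-P_y$ are constants, so the hypothesis is exactly (10). We obtain a bounded $h\in C^s$ with

$$h=0,\qquad\nabla h=e_n\qquad\text{on }A.$$

Let $Y$ be the closure of the walk of Proposition 4.4. Choose a nonnegative $C^\infty$ function $\varphi$ that vanishes exactly on $Y$ and tends to infinity at infinity. After multiplying it by a constant, we may assume that $\varphi>\sup|h|$ wherever $\operatorname{dist}(\cdot,A)\ge c_0/2$. Proposition 4.4 then shows that

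$$(h+\varphi)(y_k+b_l)>0\qquad\text{whenever }y_k+b_l\ne y_{k+1}.\tag{11}$$

Each $y_k$ is isolated in $Y$. Choose a nonnegative $\chi_k\in C_c^\infty$ that equals $1$ near $y_k$ and whose support misses $Y\setminus\{y_k\}$. Choose positive numbers $\xi_k$, strictly decreasing, such that $\xi_k$ is smaller than the finitely many values (11) for that $k$ and $\xi_k\|\chi_k\|_{C^k}\le2^{-k}$. Then

$$f=h+\varphi+\sum_k\xi_k\chi_k$$

belongs to $C^s$ and has compact level sets.

We have $f(y_k)=\xi_k$. Among the points $y_k+b_l$, only $y_{k+1}$ has a smaller value. The plain poll started at $x_0=y_0$ therefore has $x_k=y_k$ and $\Delta_k=1$ for every $k$. Finally, the gradients of $\varphi$ and of all the $\chi_k$ vanish on $Y$, so $g(x_k)=e_n$. □

## 5. Concluding remarks

Omitting $h$ in §4.5 gives a $C^\infty$ objective on which the plain poll never reduces $\Delta_k$. So for the matrices of Theorem 3.2, no order of differentiability restores the conclusion $\liminf\Delta_k=0$ of [9, Theorem 3.18], even though $r_*$ derivatives guarantee a stationary limit point. A stopping test based on the step length alone may never be triggered.

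Some condition on $B$ is needed in Theorem 3.1, even for $C^\infty$ objectives. Place the walk of §4.4 in the hyperplane $x_{n+1}=0$ of $\mathbf R^{n+1}$, add the directions $\pm e_{n+1}$, and repeat §4.5 with $h=\sin(2\pi x_{n+1})$. This $h$ vanishes at every trial point, so the poll follows the same walk, now with gradient $2\pi e_{n+1}$.

Theorem 3.2 concerns almost every matrix and a poll without expansion. We have not determined the smoothness required by each exceptional matrix in general position, nor whether compulsory expansion after a success can lower the threshold.
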